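# The Exact Limit of Iterated KOO Methods for Best Subset Selection in High-Dimensional Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kick-one-out (KOO) method replaces a search over $2^k$ regression models by $k$ comparisons. We determine what this shortcut loses and how much can be recovered by repeating it. The numbers of observations, responses, predictors and selected predictors are proportional, and the effects are at the noise level of the KOO statistics. We consider all methods that compute KOO statistics, up to an arbitrarily small perturbation, at a bounded number of adaptively chosen models. We find the best likelihood that such methods can reach, and we construct one that approaches it in $O(n^3)$ operations. The limit is the infimum of a Parisi functional over all nonnegative order parameters. Exhaustive search reaches the infimum over the nondecreasing ones. In the null case, the ordinary KOO ranking is always strictly worse than iteration, and exhaustive search can beat every iterated method by an arbitrarily large factor. We also obtain the selection frequencies of true and spurious predictors. Normality is not assumed.

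## 1. Introduction

Consider the multivariate linear regression model
$$Y=X\Theta+E,$$
where $Y$ is $n\times p$, $X$ is $n\times k$, and $\Theta$ has rows $\theta_1,\dots,\theta_k$. A model is a subset $S$ of $\omega=\{1,\dots,k\}$. Let $Q_S$ project onto the orthogonal complement of the columns of $X_S$, and put $n\widehat\Sigma_S=Y^\top Q_SY$. The AIC and BIC add to $n\log\det\widehat\Sigma_S$ a penalty that depends only on $|S|$. Computing either of them amounts to solving, for each $m$, the best subset problem
$$\min_{|S|=m}\ \log\det\widehat\Sigma_S. \tag{1.1}$$
To avoid this search, Zhao, Krishnaiah and Bai (1986) and Nishii, Bai and Krishnaiah (1988) compared the full model only with its $k$ neighbours $\omega\setminus j$. This is the KOO method.

Bai, Fujikoshi and Hu (2018) studied both approaches when $n$, $p$ and $k$ are proportional; see also Bai, Choi, Fujikoshi and Hu (2022). They derived conditions for strong consistency from first-order limits, for a true model of fixed size with well-separated effects. They left open the fluctuations of order $n^{-1/2}$ and true models of size proportional to $n$. Bai, Choi, Fujikoshi and Hu (2023) later proved a central limit theorem for finitely many KOO statistics at the full model.

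These results do not say whether KOO statistics can solve the problem they were designed to replace. With many weak effects, all models of size $m$ have the same first-order fit, so (1.1) is decided at the next order. One can recompute the statistics at a better model and repeat. That model depends on the data, however, and limit theorems for fixed models no longer apply.

We resolve this question for independent predictors. There are four contributions.

- We find the exact limit of all methods that use a bounded number of rounds of slightly perturbed KOO statistics, and we approach it in polynomial time (Theorem 3.1).
- We find the value of exhaustive search, and compare it with the iterated and ordinary KOO methods (Theorems 3.2 and 3.3).
- We determine how often near-optimal methods select a predictor with a given effect size (Theorem 3.4).
- We prove a comparison principle for adaptive methods (Lemma 4.2). Anything that such a method achieves with exponentially high probability on a certain Gaussian spin glass, it also achieves on the regression likelihood.

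The closest results on algorithms concern Gaussian spin glasses. Their maximum is given by the Parisi formula (Talagrand, 2006; Panchenko, 2014; Auffinger and Chen, 2017). Incremental algorithms are due to Subag (2021), Montanari (2019), El Alaoui, Montanari and Sellke (2021) and Sellke (2024). The last two papers reach the infimum over non-monotone order parameters when it is attained. Huang and Sellke (2025) proved a matching bound for Lipschitz algorithms in even models, and Celentano, Montanari and Wu (2020) bounded general first-order methods in estimation.

The form of our threshold and the incremental strategy come from this literature. Its theorems do not cover (1.1). The log-determinant is a nonlinear function of $O(n^2)$ variables, its interactions of different orders are dependent, and KOO statistics exist only at vertices of the cube.

Among related results, Dumitriu and Paquette (2018) found logarithmic covariances for finitely many overlapping Wishart matrices. Dong, Jiang, Pham and Yao (2026) study extreme eigenvalues of principal submatrices. Gamarnik and Zadik (2017) found an overlap gap in sparse regression with one response. To our knowledge, no exact algorithmic threshold was known for (1.1).

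Section 2 gives the assumptions and Section 3 the results. The theorems are proved in Section 4, and the random matrix lemma behind them in Section 5. Section 6 discusses their scope.

## 2. Notation and assumptions

We assume the following throughout.

- **(A1)** $p/n\to c\in(0,1)$, $k/n\to\alpha\in(0,\infty)$ and $m/k\to\rho\in(0,1)$, with $\alpha\rho+c<1$.
- **(A2)** $X$ and $E$ are independent. Each has i.i.d. entries from a fixed sub-Gaussian law with mean zero, variance one and a bounded density.
- **(A3)** $\|\Theta\|^2=O(n^{-1/2})$ in spectral norm, and the empirical distribution of $h_j=\sqrt k\,\|\theta_j\|^2$ converges to the law of a random variable $h$.

The statistics $F$ and $Z_j$ below are invariant under $Y\mapsto Y\Sigma^{1/2}$. An arbitrary unknown error covariance is therefore allowed, with $\Theta$ replaced by $\Theta\Sigma^{-1/2}$. Assumption (A3) permits any fraction of true predictors. We do not require $\alpha+c<1$.

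Fix $0<\delta<1-c-\alpha\rho$, and call $S$ *admissible* if $|S|\le(1-c-\delta)n$. If $\alpha+c<1$, we take $\delta$ so small that every model is admissible. An event holds *with exponentially high probability* (e.h.p.) if it fails with probability at most $e^{-bn}$, for some $b>0$ and all large $n$. Such events occur almost surely for all large $n$. We write $z$ for a standard normal variable, and $\varphi$ and $\Phi$ for its density and distribution function.

Define the normalized fit
$$F(S)=\sqrt k\,\Big\{\log\det\widehat\Sigma_\emptyset-\log\det\widehat\Sigma_S-\sum_{i=0}^{p-1}\log\frac{n-i}{n-|S|-i}\Big\}.$$
Problem (1.1) is the maximization of $F$ over $|S|=m$. The KOO statistics at $S$ are
$$Z_j(S)=F(S\cup j)-F(S\setminus j),\qquad j=1,\dots,k.$$
In particular, $Z_j(\omega)$ is a centred and scaled version of the statistic $\breve A_j$ of Bai, Fujikoshi and Hu (2018). Computing the vector $Z(S)$ takes $O(n^3)$ operations.

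**Definition 2.1.** Let $T\ge1$ and $\varepsilon>0$. A *$(T,\varepsilon)$-KOO method* chooses admissible models $S_1,\dots,S_T$ in turn. After choosing $S_t$, it observes
$$z^t=Z(S_t)+\varepsilon w^t,$$
where $w^t$ has fresh independent standard Laplace entries. It then outputs a model $\widehat S$ of size $m$. Each choice may be any measurable function of the earlier observations and an independent random seed.

The statistics $Z_j(S)$ fluctuate on a scale of order one, so $\varepsilon$ is a relative precision. There is no restriction on computing time.

We now define the limits. Put
$$\xi(q)=2\log\frac{(1-c)(1-\alpha q)}{1-c-\alpha q},\qquad \xi'(q)=\frac{2c\alpha}{(1-\alpha q)(1-c-\alpha q)}.$$
All derivatives of $\xi$ are positive for $q<(1-c)/\alpha$. Let $v_-=\xi'(0)$ and $v_+=\xi'(\rho)$, and let $q(v)$ be the inverse function of $\xi'$. For a step function $\gamma\ge0$ on $[v_-,v_+]$, let $\Psi$ solve
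$$\Psi_v+\tfrac12\big(\Psi_{xx}+\gamma\Psi_x^2\big)=0,\qquad \Psi(v_+,x)=\max(x,0).$$
On an interval $[v,v']$ where $\gamma$ is constant, the solution is
$$\Psi(v,x)=\gamma^{-1}\log\mathbb E\exp\{\gamma\Psi(v',x+\sqrt{v'-v}\,z)\},$$
read as a plain expectation when $\gamma=0$. Thus $\Psi$ is convex in $x$, and $0\le\Psi_x\le1$. For $\lambda\in\mathbb R$, set
$$\psi(x)=\mathbb E\Psi(v_-,x+\lambda+\sqrt{v_-}\,z),\qquad 
\mathcal P(\gamma,\lambda)=\mathbb E\psi(h)-\lambda\rho-\frac12\int_{v_-}^{v_+}\gamma(v)q(v)\,dv.$$
Finally, define
$$\mathsf{ALG}=\inf_{\lambda,\ \gamma\ge0}\mathcal P(\gamma,\lambda),\qquad 
\mathsf{OPT}=\inf_{\lambda,\ \gamma\ge0\text{ nondecreasing}}\mathcal P(\gamma,\lambda).$$

## 3. Main results

### 3.1. Iterated KOO methods

**Theorem 3.1.** *Suppose that (A1)–(A3) hold, and let $\eta>0$.*

1. *There exist $T$, $\varepsilon>0$ and a $(T,\varepsilon)$-KOO method using $O(n^3)$ operations such that $F(\widehat S)\ge k(\mathsf{ALG}-\eta)$ e.h.p.*
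2. *For every fixed $T$ and $\varepsilon>0$, every $(T,\varepsilon)$-KOO method satisfies $F(\widehat S)\le k(\mathsf{ALG}+\eta)$ e.h.p.*

**Remark.** The method in (1) keeps an inclusion probability for each predictor. In each round it draws a model with these probabilities, computes its KOO statistics, and updates the probabilities using the part that earlier rounds did not predict. The updates are fixed Lipschitz functions, whose evaluation we count as one operation. They depend only on $\eta,c,\alpha,\rho$ and the law of $h$. The bound in (2) holds even for methods that know $\Theta$.

### 3.2. Comparison with exhaustive search and ordinary KOO

**Theorem 3.2.** *Suppose that (A1)–(A3) hold. For every $\eta>0$, e.h.p.,*
$$\Big|k^{-1}\max_{|S|=m}F(S)-\mathsf{OPT}\Big|\le\eta.$$

**Theorem 3.3.** *Suppose also that $h=0$, and put $\varphi_\rho=\varphi(\Phi^{-1}(\rho))$.*

1. *We have $\varphi_\rho\sqrt{\xi'(\rho^2)}\le\mathsf{ALG}\le\mathsf{OPT}\le\varphi_\rho\sqrt{\xi'(\rho)}$.*
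2. *Let $\alpha+c<1$, and let $\widehat S$ consist of the $m$ largest coordinates of $Z(\omega)+\varepsilon w^1$. For every $\eta>0$ and all small $\varepsilon$, $F(\widehat S)/k$ is e.h.p. within $\eta$ of*
$$\mathsf{KOO}=\varphi_\rho\,\xi'(\rho)/\sqrt{\xi'(1)}.$$
*We always have $\mathsf{KOO}<\mathsf{ALG}$, and $\mathsf{KOO}/\mathsf{ALG}\to0$ as $\alpha\uparrow1-c$.*
3. *Let $\alpha+c>1$. As $\rho\uparrow(1-c)/\alpha$, $\mathsf{ALG}$ stays bounded while $\mathsf{OPT}\to\infty$.*

**Remark.** For $c=0.5$, $\alpha=0.45$ and $\rho=0.2$, these bounds show that the ordinary KOO ranking reaches at most 31% of $\mathsf{OPT}$, while iteration reaches at least 88%.

**Remark.** For any $h$, Theorems 3.1 and 3.2 give a necessary and sufficient condition for iterated KOO methods to solve (1.1) to arbitrary accuracy on this scale. The condition is that monotonicity of $\gamma$ does not affect the infimum of $\mathcal P$.

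### 3.3. Selection frequencies

**Theorem 3.4.** *Suppose that (A1)–(A3) hold. Fix $(\gamma,\lambda)$ and $\eta>0$, put $\pi=\psi'$, and let $B\subset\omega$ be deterministic.*

1. *Let $\mathcal P(\gamma,\lambda)\le\mathsf{ALG}+\eta$. For every $(T,\varepsilon)$-KOO method, e.h.p., the inequality $F(\widehat S)\ge k(\mathsf{ALG}-\eta)$ implies*
$$\Big||\widehat S\cap B|-\sum_{j\in B}\pi(h_j)\Big|\le(3+v_-^{-1/2})\sqrt\eta\,k. \tag{3.1}$$
2. *Let $\gamma$ be nondecreasing and $\mathcal P(\gamma,\lambda)\le\mathsf{OPT}+\eta$. Then e.h.p. (3.1) holds for every model $\widehat S$ of size $m$ with $F(\widehat S)\ge k(\mathsf{OPT}-\eta)$.*
3. *For $x\ge0$, we have $\Phi^{-1}(\pi(x))-\Phi^{-1}(\pi(0))\ge x/\sqrt{\xi'(\rho)}$.*

**Remark.** Taking $B=\{j:\theta_j=0\}$ gives the number of false discoveries. By Lemma 4.2, the ordinary KOO ranking behaves as a ranking of $h_j+\sqrt{\xi'(1)}\,z_j$, with $z_j$ independent standard normal. Its separation in (3) is therefore $x/\sqrt{\xi'(1)}$, which is strictly smaller for $x>0$. Near-optimal iteration thus improves power as well as fit.

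## 4. Proofs of Theorems 3.1–3.4

### 4.1. Preliminaries

Let $H$ be the smooth Gaussian field on $\{x\in\mathbb R^k:\alpha\|x\|^2\le(1-c-\delta/4)k\}$ with
$$\mathbb EH(x)=\sum_jh_jx_j,\qquad \operatorname{Cov}(H(x),H(y))=k\,\xi(x\cdot y/k).$$
It is a mixed spin glass Hamiltonian. By Ben Arous, Subag and Zeitouni (2020), in the form of Sellke (2024, Proposition 2.1), e.h.p.
$$\sup\|\nabla H\|\le C\sqrt k,\qquad \sup\|\nabla^2H\|\le C. \tag{4.1}$$

Let $\mathbf J=\{S:|S|\le(1-c-\delta/2)n\}$. We use two kinds of *elementary functionals* $\ell$.

- An *evaluation* at $S\in\mathbf J$ is given by $\ell(F)=F(S)$ and $\ell(H)=H(1_S)$.
- A *derivative* is indexed by an admissible $S$ and a set $B$ contained in $S$ or in $S^c$. It is given by
$$\ell(F)=\sum_{j\in B}\{F(S\triangle j)-F(S)\},\qquad \ell(H)=(1_{S\triangle B}-1_S)\cdot\nabla H(1_S).$$

**Lemma 4.1.** *There are events $\mathcal E_n$, holding e.h.p., with the following property. Fix $K$ and $s\in\mathbb R$. Take at most $e^{Kn}$ functionals $\ell_a$, each a signed sum of at most $K$ elementary ones, and arbitrary constants $f_a$. Then, uniformly in these choices,*
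$$\mathbb E\Big[1_{\mathcal E_n}e^{s\max_a\{\ell_a(F)+f_a\}}\Big]\le e^{o(n)}\,\mathbb E\,e^{s\max_a\{\ell_a(H)+f_a\}}.$$

The proof is given in Section 5.

A KOO method can also be run on $H$, with $\nabla H(1_S)$ in place of $Z(S)$. Append to its observations the number $z^0=F(\widehat S)+\varepsilon w^0$, or $H(1_{\widehat S})+\varepsilon w^0$ respectively, where $w^0$ is standard Laplace.

**Lemma 4.2.** *Consider an event determined by the seed and $z^0,z^1,\dots,z^T$. If it holds e.h.p. in the run on $H$, then it holds e.h.p. in the run on the regression data.*

*Proof.* Fix the seed and a value of $(z^0,\dots,z^T)$. The models $S_t$ and $\widehat S$ are then deterministic. At this value, the density of the observations restricted to $\mathcal E_n$ is
$$(2\varepsilon)^{-Tk-1}\,\mathbb E\Big[1_{\mathcal E_n}\exp\Big\{-\frac1\varepsilon\Big(|z^0-F(\widehat S)|+\sum_t\|z^t-Z(S_t)\|_1\Big)\Big\}\Big].$$
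The expression in round brackets is a maximum over $2^{Tk+1}$ choices of signs. For a sign vector $u$, the quantity $u\cdot Z(S)$ is a signed sum of four elementary functionals. By Lemma 4.1 with $s=-1/\varepsilon$, this density is at most $e^{o(n)}$ times the density in the run on $H$, uniformly in the value and the seed. Integrate over the event. ∎

Since $|\varepsilon w^0|\le\eta k$ e.h.p., it suffices to prove Theorem 3.1 for $H$. Write
$$H(x)=\tilde h\cdot x+G(x),\qquad \tilde h=\nabla H(0).$$
The $\tilde h_j$ are independent $N(h_j,v_-)$ variables. The field $G$ is independent of them and has covariance $k\xi_0(x\cdot y/k)$, where $\xi_0(q)=\xi(q)-v_-q$. The next lemma uses Gaussian conditioning, as in Bolthausen (2014).

**Lemma 4.3.** *Let $x^1,\dots,x^{T+1}$ be indicators of admissible models. Suppose that $x^t$ is determined by $\nabla G(x^1),\dots,\nabla G(x^{t-1})$ and randomness independent of $G$. Let $L$ be the lower Cholesky factor of $(\xi_0'(x^s\cdot x^t/k))_{s,t}$, with a zero column at each zero pivot, and put $b_t=L_{T+1,t}$. Then there are vectors $g^t$, each standard normal conditionally on everything before round $t$, such that for every $\eta>0$, e.h.p.,*
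$$\Big|G(x^{T+1})-\sum_{t\le T}b_t\,g^t\cdot x^{T+1}\Big|\le\eta k.$$
*The same holds for $H-\mathbb EH$, with $\xi$ in place of $\xi_0$.*

*Proof.* Let $\Pi_t$ project onto the span of $x^1,\dots,x^t$, and let $\tilde g^t$ be a fresh standard normal vector. If $L_{tt}>0$, define $d^t$ and $g^t$ recursively by
$$\nabla G(x^t)=\sum_{s\le t}L_{ts}d^s,\qquad g^t=(I-\Pi_t)d^t+\Pi_t\tilde g^t. \tag{4.2}$$
Otherwise put $d^t=0$ and $g^t=\tilde g^t$.

Each point is determined by earlier observations, so Gaussian conditional laws may be computed as if the points were fixed. With $q=x\cdot y/k$,
$$\operatorname{Cov}(w\cdot\nabla G(x),\,w'\cdot\nabla G(y))=\xi_0'(q)\,w\cdot w'+\xi_0''(q)(w\cdot y)(w'\cdot x)/k,$$
$$\operatorname{Cov}(w\cdot\nabla G(x),\,G(y))=\xi_0'(q)\,w\cdot y.$$
Let $w$ be orthogonal to $x^1,\dots,x^t$. If $L_{tt}>0$, these formulas show that $w\cdot d^t$ has variance $\|w\|^2$, is uncorrelated with all earlier gradients, and has covariance $b_t\,w\cdot x^{T+1}$ with $G(x^{T+1})$. If $L_{tt}=0$, they show that $w\cdot\nabla G(x^t)$ is determined by earlier gradients.

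Hence $g^t$ has the stated law. Moreover, round $t$ reveals at most $t$ further orthonormal Gaussian variables, coming from $\Pi_t\nabla G(x^t)$. Expand $G(x^{T+1})$, whose variance is $O(k)$, in all these innovations and one final residual. The error in the lemma is then at most $C\sqrt k$ times a sum of absolute values of boundedly many standard normal variables. ∎

We also need a martingale form of $\mathcal P$. It follows from the control representation of Auffinger and Chen (2017); compare Mourrat (2023). Let $W_v$ be $h$ plus an independent Brownian motion. If $d\mathsf X=\gamma u\,dv+dW$, where $u\in[0,1]$ is progressively measurable, then Itô's formula gives
$$d\Psi(v,\mathsf X_v)=\Psi_x\,dW+\tfrac12\gamma\{u^2-(u-\Psi_x)^2\}\,dv. \tag{4.3}$$

Let $\mathcal G_v$ be generated by $(W_{v'})_{v_-\le v'\le v}$ and an independent uniform variable $U$. For $\mathcal G_{v_+}$-measurable $\sigma\in[0,1]$, put $M_v=\mathbb E(\sigma\mid\mathcal G_v)$. By (4.3), with equality at $u=\Psi_x$,
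$$\mathbb E\psi(h)=\sup_{u,\sigma}\mathbb E\Big[\sigma\Big(W_{v_+}+\lambda+\int\gamma u\Big)-\frac12\int\gamma u^2\Big].$$
For fixed $\sigma$, the best choice is $u=M$. Therefore
$$\mathcal P(\gamma,\lambda)=\sup_\sigma\Big\{\mathbb E\sigma W_{v_+}+\lambda(\mathbb E\sigma-\rho)+\frac12\int\gamma(v)\big(\mathbb EM_v^2-q(v)\big)dv\Big\}. \tag{4.4}$$

### 4.2. Proof of Theorem 3.1(2)

We prove a slightly stronger bound. For fixed $\gamma,\lambda,\eta$, real $s$ and deterministic $B$, e.h.p.,
$$F(\widehat S)+s|\widehat S\cap B|\le k\mathcal P(\gamma,\lambda)+\sum_{j\in B}\{\psi(h_j+s)-\psi(h_j)\}+\eta k. \tag{4.5}$$
By Lemma 4.2 we may work with $H$. Apply Lemma 4.3 with $x^t=1_{S_t}$ and $x=x^{T+1}=1_{\widehat S}$, and put $v_t=v_-+\sum_{r\le t}b_r^2$.

The sets $S_1,\dots,S_t$ partition $\omega$ into at most $2^t$ cells. Let $u^t\in[0,1]^k$ be obtained by averaging $x$ over each cell. Then $u^t\cdot x^r=x\cdot x^r$ for $r\le t$, and $u^t\cdot x=\|u^t\|^2$. The kernel $\xi_0'(y\cdot y'/k)$ is positive semidefinite on the points $x^1,\dots,x^t,u^t$. It follows that $\sum_{r\le t}b_r^2\le\xi_0'(\|u^t\|^2/k)$, that is,
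$$\|u^t\|^2\ge k\,q(v_t). \tag{4.6}$$
In particular, $v_T\le v_++o(1)$. Multiplying all $b_t$ by $1-o(1)$, we may assume that $v_T\le v_+$.

Put $\Gamma_t=\int_{v_{t-1}}^{v_t}\gamma$, and define
$$\mathsf X^0=\tilde h+s1_B+\lambda1_\omega,\qquad \mathsf X^t=\mathsf X^{t-1}+b_tg^t+\Gamma_tu^t.$$
Suppose first that the numbers $b_t$ and the cell values of the $u^t$ are fixed. Then $u^t$ is known before $g^t$ is drawn. By (4.3), the conditional mean of $\Psi(v_t,\mathsf X_j^t)$ is at most $\Psi(v_{t-1},\mathsf X_j^{t-1})+\Gamma_t(u_j^t)^2/2$. Gaussian concentration in each round gives, for every $\eta'>0$, e.h.p.,
$$\sum_j\Psi(v_T,\mathsf X_j^T)\le\sum_j\psi(h_j+s1_B(j))+\frac12\sum_t\Gamma_t\|u^t\|^2+\eta' k. \tag{4.7}$$

The fixed parameters range over a compact set whose dimension depends only on $T$. When all $\|g^t\|\le2\sqrt k$, both sides of (4.7), divided by $k$, are equicontinuous in these parameters. A finite net shows that e.h.p. (4.7) holds for all parameter values, including the random ones that actually occur.

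The constant controls $0$ and $1$ in (4.3) give
$$\sum_j\Psi(v_T,\mathsf X_j^T)\ge x\cdot\mathsf X^T+\frac m2\int_{v_T}^{v_+}\gamma.$$
Combining this with (4.7) and Lemma 4.3, we get
$$H(x)+s\,x\cdot1_B\le\sum_j\psi(h_j+s1_B(j))-\lambda m-\frac12\sum_t\Gamma_t\|u^t\|^2-\frac m2\int_{v_T}^{v_+}\gamma+3\eta'k.$$
By (4.6) and the monotonicity of $q$, the two terms containing $\gamma$ sum to at most $-\frac k2\int\gamma q+o(k)$. This proves (4.5). Taking $s=0$ and nearly minimizing $\mathcal P$ proves the claim. ∎

### 4.3. Proof of Theorem 3.1(1)

*Step 1: a nearly optimal martingale.* Partition $[v_-,v_+]$ into finitely many intervals $I$, on each of which $q$ varies by at most $\eta'$. Maximize $\mathbb E\sigma W_{v_+}$ subject to
$$\mathbb E\sigma=\rho,\qquad \int_I\big(\mathbb EM_v^2-q(v)\big)dv\ge0\quad\text{for all }I.$$
The attainable vectors of objective and constraint values form a convex set, because $U$ can be used to mix two choices of $\sigma$. The choice $1\{U\le\rho\}$ satisfies the inequalities strictly, and $\rho$ is interior to the range of $\mathbb E\sigma$. By finite-dimensional Lagrange duality and (4.4), the supremum is at least $\mathsf{ALG}$. Since $\mathbb EM_v^2$ is nondecreasing, we obtain $\sigma$ with
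$$\mathbb E\sigma=\rho,\qquad \mathbb E\sigma W_{v_+}\ge\mathsf{ALG}-\eta',\qquad \mathbb EM_v^2\ge q(v)-2\eta'\ \text{ for all }v. \tag{4.8}$$

Mix $\sigma$ with $1\{U\le\rho\}$, giving the latter weight $\eta$. Then $\mathbb EM_v^2\ge q(v)+\eta(\rho-q(v))-2\eta'$. If $\eta'$ is small enough, there is $\kappa>0$ such that
$$\mathbb E\sigma W_{v_+}\ge\mathsf{ALG}-C\eta,\qquad \xi'(\mathbb EM_v^2)\ge v+\kappa\quad\text{for }v\le v_+-\eta. \tag{4.9}$$
These inequalities survive a small $L^2$ perturbation of $\sigma$, with different $C$ and $\kappa$. We may therefore take $\sigma$ to be a Lipschitz function of $U$ and finitely many values of $W$, with mean $\rho$ and values bounded away from $0$ and $1$. Each $M_v$ is then a Lipschitz function of the same kind.

Starting from $v_0=v_-$, define
$$q_t=\mathbb EM_{v_{t-1}}^2,\qquad \beta_t=\frac{\xi'(q_t)-v_{t-1}}{\sqrt{v_+-v_{t-1}}},\qquad v_t=v_{t-1}+\beta_t^2. \tag{4.10}$$
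Stop at the first $T$ with $v_T>v_+-\eta$. By (4.9), each step has length at least $\kappa^2/v_+$, so $T$ is finite. Also, $v_t\le\xi'(q_t)<v_+$.

*Step 2: the method with exact gradients.* First query the empty model, which gives $\tilde h$. Subtract $\tilde h$ from all later answers. Give predictor $j$ its own uniform variable and a path starting from $W_{v_-}^{(j)}=\tilde h_j$. In round $t=1,\dots,T$, proceed as follows.

1. Put each $j$ in $S_t$ independently, with probability $M_{v_{t-1}}^{(j)}$.
2. Query $S_t$ and compute $g^t$ by (4.2).
3. Extend path $j$ to time $v_t$, with increment $\beta_tg_j^t$. Fill in the finitely many intermediate values needed by an independent Brownian bridge.

Finally, draw $S_{T+1}$ with probabilities $M_{v_T}^{(j)}$, and add or delete elements to reach size $m$. If a drawn model is inadmissible or a pivot vanishes, output any model of size $m$. The estimates below show that this has exponentially small probability. The total cost is $O(n^3)$.

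By Lemma 4.3, the paths are independent Brownian paths started at the $\tilde h_j$. Hence, e.h.p. and to any fixed accuracy, $|S_t|/k$ equals $\rho$, and $|S_r\cap S_t|/k$ equals $q_r$ for $r<t$. By induction using (4.10), the Cholesky factor of the limiting kernel matrix has diagonal entries $\sqrt{v_+-v_{t-1}}$, and its entries below the diagonal in column $t$ all equal $\beta_t$. Thus $b_t$ is close to $\beta_t$.

Lemma 4.3 now shows that $H(1_{S_{T+1}})/k$ is e.h.p. arbitrarily close to
$$\mathbb EM_{v_T}W_{v_T}=\mathbb E\sigma W_{v_T}\ge\mathsf{ALG}-C\eta-\sqrt\eta.$$
By (4.1), the final adjustment of the size has a negligible effect.

*Step 3: perturbed gradients.* Run the method with the same seed and with perturbed answers. Implement each draw by comparing the probabilities with uniform variables. We claim that, for any tolerance and all small $\varepsilon$, the vectors $1_{S_t}/\sqrt k$ and $g^t/\sqrt k$ of the two runs agree e.h.p. within that tolerance. This follows by induction from three facts.

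- Suppose that the probability vectors differ by at most $\tau^{3/2}\sqrt k$. Then at most $\tau k$ coordinates differ by more than $\tau$. E.h.p., at most $3\tau k$ uniform variables lie within $\tau$ of their unperturbed thresholds. The drawn models therefore differ in at most $4\tau k$ places.
- By (4.1), nearby models have nearby gradients. The Laplace noise has norm at most $C\varepsilon\sqrt k$ in each round, apart from the large coordinates treated below.
- The limiting pivots are positive. The limiting Gram matrix of the $1_{S_t}/\sqrt k$ is positive definite, since it dominates $\operatorname{diag}(\rho-q_t)$. Thus $L^{-1}$ and $\Pi_t$ are continuous in operator norm, and the updates $M_v$ are Lipschitz.

The Euclidean norm of Laplace noise is not bounded with exponentially high probability, so the second fact needs a small change to the method. Clip each coordinate of each answer to $[-D,D]$ before using it, where $D$ is a constant.

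In the exact run, each answer is e.h.p. a combination, with bounded coefficients, of $\tilde h$, the $g^r$ and the $1_{S_r}$. This follows from (4.1), (4.2) and the third fact. For large $D$, clipping therefore moves the exact answers by an arbitrarily small multiple of $\sqrt k$, e.h.p. After clipping, the noise contributes at most $2D\varepsilon\|w^t\|_1$ to the squared distance, and $\|w^t\|_1\le2k$ e.h.p. Choosing first $D$ and then $\varepsilon$ proves the claim.

By (4.1), the two outputs have nearly the same value. Since $\eta$ is arbitrary, Lemma 4.2 completes the proof. ∎

### 4.4. Proof of Theorem 3.2

Apply Lemma 4.1 to the evaluations at models of size $m$, with small $s$ of either sign. By Markov's inequality and Gaussian concentration, for any deterministic $f$, e.h.p.,
$$\Big|\max_{|S|=m}\{F(S)+f(S)\}-\mathbb E\max_{|S|=m}\{H(1_S)+f(S)\}\Big|\le\eta k. \tag{4.11}$$

We use the following Parisi formula. It is due to Talagrand (2006), Panchenko (2014), Auffinger and Chen (2017) and Chen, Handschy and Lerman (2018). This form is in Sellke (2024, Theorem 1 and Remark 1.8), with the linear term of $\zeta$ absorbed into the field.

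> Let $\zeta(R)=\sum_{r\ge1}a_rR^r$, with $a_r>0$ and radius of convergence greater than one. Let $H^\pm$ be centred Gaussian on $\{\pm1\}^k$ with covariance $k\zeta(y\cdot y'/k)$. Let the bounded numbers $f_j$ have limiting empirical law that of $f$. Then, in probability,
> $$\frac1k\max_y\Big\{H^\pm(y)+\sum_jf_jy_j\Big\}\to\min_\gamma\Big\{\mathbb E\Psi^\pm\big(0,f+\sqrt{\zeta'(0)}\,z\big)-\frac12\int_0^1R\,\zeta''(R)\gamma(R)\,dR\Big\}.$$
> Here $\Psi^\pm_R+\frac12\zeta''(\Psi^\pm_{yy}+\gamma(\Psi_y^\pm)^2)=0$ and $\Psi^\pm(1,y)=|y|$. The minimum is attained among nonnegative, nondecreasing, integrable $\gamma$, and equals the infimum over such step functions.

Take $y=2\cdot1_S-1$ and $\zeta(R)=\xi(\rho-\frac{1-R}4)-\xi(\rho-\frac14)$. On $|S|=m$, the increment variances of $H$ and $H^\pm$ differ by $o(k)$ uniformly. For Gaussian vectors of length $N$ with equal means, a discrepancy $\Delta$ in increment variances changes the expected maximum by at most $\sqrt{\Delta\log N}$ (Chatterjee, 2005). We may thus replace $H(1_S)$ by $H^\pm(y)+\sum_jh_j(y_j+1)/2$.

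Let $\mathcal V(\lambda')$ be the unconstrained limit for the fields $f_j=h_j/2+\lambda'$. It is convex. It is also differentiable, because at each point it is touched from above by the smooth function obtained by freezing a minimizing $\gamma$. Since $\mathcal V(\lambda')\ge|\lambda'|-C$, the function $\mathcal V(\lambda')-(2\rho-1)\lambda'$ has a minimizer.

At this minimizer, differentiability forces the mean spin of the unconstrained maximizers to converge to $2\rho-1$. Changing $o(k)$ spins costs $o(k)$, by the analogue of (4.1). Hence
$$k^{-1}\mathbb E\max_{|S|=m}H(1_S)\to\tfrac12\mathbb Eh+\min_{\lambda'}\{\mathcal V(\lambda')-(2\rho-1)\lambda'\}. \tag{4.12}$$

Put $v=4\zeta'(R)$ and $\Gamma(v)=\int_v^{v_+}\gamma$. Direct substitution gives
$$\Psi(v,x)=\Psi^\pm\big(R,\,x/2+\Gamma(v)/4\big)+x/2+\Gamma(v)/8.$$
With $\lambda'=\lambda/2+\frac14\int\gamma$, the right side of (4.12) becomes the infimum defining $\mathsf{OPT}$, except that time starts at $\xi'(\rho-\frac14)$ instead of $\xi'(0)$.

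Both starting times are at most $v_*=\xi'(\rho^2)$. For $v\le v_*$, we have $\mathbb EM_v^2-q(v)\ge2\rho(\mathbb E\sigma-\rho)$. So (4.4), for either starting time, gives
$$\mathcal P(\gamma,\lambda)\ge\mathcal P\Big(\gamma1_{[v_*,v_+]},\ \lambda+\rho\int_{v<v_*}\gamma\Big).$$
Both infima may therefore be restricted to $\gamma$ vanishing before $v_*$. For such $\gamma$, the starting time does not affect $\mathcal P$. ∎

### 4.5. Proof of Theorem 3.3

(1) For the upper bound, take $\gamma=0$ and minimize over $\lambda$. For the lower bound, let $\sigma$ be the indicator that $W_{v_*}$ lies in its upper $\rho$-tail. Then $\mathbb EM_v^2\ge\rho^2$ before $v_*$, and $\mathbb EM_v^2=\rho$ afterwards. By (4.4), $\mathcal P\ge\varphi_\rho\sqrt{v_*}$ for all $\gamma$ and $\lambda$.

(2) Apply Lemma 4.3 to $H-\mathbb EH$, with $T=1$ and $x^1=1_\omega$. Then $b_1\to\xi'(\rho)/\sqrt{\xi'(1)}$, and the gradient is $\sqrt{\xi'(1)}\,g^1$ up to a negligible error. Thus $g^1\cdot1_{\widehat S}$ is e.h.p. within $C\varepsilon k$ of the sum of the $m$ largest coordinates of $g^1$. That sum concentrates at $k\varphi_\rho$, and Lemma 4.2 gives the limit.

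The function $\log\xi'$ is convex and strictly increasing, and $(1+\rho^2)/2>\rho$. Hence $\xi'(\rho)^2<\xi'(1)\xi'(\rho^2)$. Together with (1), this gives $\mathsf{KOO}<\mathsf{ALG}$. The ratio tends to zero as $\alpha\uparrow1-c$, because $\xi'(1)\to\infty$ while $\xi'(\rho)$ stays bounded.

(3) Take $\sigma$ as in (4.8), with $\eta'\le1/v_+$. The formula for $\xi'$ gives $\rho-q(v)\le2/v$. Therefore
$$\mathbb E|\sigma-M_v|\le2\,\mathbb EM_v(1-M_v)\le8/v.$$
For $v\le v'\le2v$, Hölder's inequality gives
$$\mathbb E\sigma(W_{v'}-W_v)\le\|\sigma-M_v\|_{4/3}\|W_{v'}-W_v\|_4\le Cv^{-1/4}.$$
Summing over dyadic intervals starting at $v_-$ bounds $\mathsf{ALG}$ uniformly in $\rho$.

For $\rho$ near $(1-c)/\alpha\in(0,1)$, a greedy packing gives $e^{bk}$ models of size $m$ with pairwise intersections at most $(\rho-b)k$. Here $b>0$ does not depend on $\rho$. By Sudakov's inequality and (4.12),
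$$\mathsf{OPT}\ge C^{-1}\sqrt{b\{\xi(\rho)-\xi(\rho-b)\}}\to\infty. \qquad∎$$

### 4.6. Proof of Theorem 3.4

We have $0\le\psi''\le v_-^{-1/2}$. Part (1) follows from (4.5) with $s=\pm\sqrt\eta$ and Taylor's formula.

For (2), apply (4.11) with $f(S)=s|S\cap B|$. Then apply the rest of Section 4.4 to the fields $h_j+s1_B(j)$, along subsequences on which their empirical law converges. For nondecreasing $\gamma$, this proves (4.5) simultaneously for all models of size $m$. Conclude as in (1).

For (3), set $\gamma=0$ on $[0,v_-)$, and solve $d\mathsf X=\gamma\Psi_x(v,\mathsf X)\,dv+dW$ from $\mathsf X_0=x+\lambda$. The process $\Psi_x(v,\mathsf X_v)$ is a bounded martingale. Hence $\pi(x)$ is the Wiener measure of the set $A_x$ of driving paths for which $\mathsf X_{v_+}>0$.

The drift is nondecreasing in the space variable. Raise the starting point by $x$, and add to the driving path a function $f$ with $\int|f'|<x$. The new solution then stays above the old one. So $A_x$ contains the open Cameron–Martin neighbourhood of $A_0$ of radius $x/\sqrt{v_+}$. By the Gaussian isoperimetric inequality (Borell, 1975), such an enlargement increases $\Phi^{-1}$ of the measure by at least its radius. ∎

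## 5. Proof of Lemma 4.1

We write $F$ as a sum over the responses, approximate each term by a quadratic form, and replace these forms one at a time by Gaussian fields.

### 5.1. Auxiliary lemmas

Write the columns of $Y$ as $y_i=\mu_i+e_i$, and let $\mathcal F_i$ be generated by $X,e_1,\dots,e_i$. Let $R_{S,i}$ project onto the orthogonal complement of the columns of $X_S$ and $y_1,\dots,y_i$. For $S\in\mathbf J$, its rank is almost surely $n-|S|-i\ge\delta n/3$. A bar denotes a projection divided by its rank.

Let $\Omega$ be the event that $\|X\|,\|E\|\le C\sqrt n$, and that all matrices $(X_S,E)$ and $(X_S,Y)$ with $S\in\mathbf J$ have least singular value at least $\sqrt n/C$. For large $C$, this event holds e.h.p.

To see this, note first that the norm bounds are standard. For a unit vector $w$, the entries of $(X_S,E)w$ are independent with uniformly bounded densities (Rudelson and Vershynin, 2015). Thus $\mathbb P(\|(X_S,E)w\|\le2t\sqrt n)\le(Ct)^n$. Take a union bound over the $2^k$ models and a net of size $(C/t)^{(1-\delta/3)n}$, with $t$ small. Finally, $\|Y-E\|\le Cn^{1/4}$ by (A3).

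In the martingale estimates below, a predictable matrix is replaced by zero when its stated norm bound fails. This changes nothing on $\Omega$.

**Lemma 5.1.** *E.h.p., uniformly in $S,S'\in\mathbf J$ and $0\le i\le p$,*
$$\operatorname{tr}(\bar R_{S,i}\bar R_{S',i})=\frac{1+o(1)}{n-|S\cap S'|-i},\qquad \operatorname{tr}(\bar R_{S,i}\circ\bar R_{S',i})=\frac{1+o(1)}n,$$
$$\sum_{i=1}^p\mu_i^\top\bar R_{S,i-1}\mu_i=\sum_{j\notin S}\|\theta_j\|^2+o(\sqrt n).$$
*Here $\circ$ is the entrywise product.*

*Proof.* In the last sum, replace $\mu_i$ by the column $\mu_{S,i}$ of $X_{S^c}\Theta_{S^c}$. This changes nothing. Next, replace the $y_i$ by the $e_i$ in the definition of the projections. On $\Omega$, this moves each projection by $O(n^{-1/4})$ in norm, which is negligible in all three claims.

Consider projecting out independent columns $w_t$ one at a time. Thus $R_t=R_{t-1}-a_ta_t^\top$, where $a_t=R_{t-1}w_t/\|R_{t-1}w_t\|$. For predictable symmetric $A_t$ with $\|A_t\|\le1$,
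$$\operatorname{tr}A_t(\bar R_t-\bar R_{t-1})=D_t/\operatorname{rank}R_t,\qquad D_t=\operatorname{tr}A_t\bar R_{t-1}-a_t^\top A_ta_t.$$
We have $|D_t|\le2$. The number $a_t^\top A_ta_t$ is the ratio of $w_t^\top R_{t-1}A_t\bar R_{t-1}w_t$ to $w_t^\top\bar R_{t-1}w_t$. These have conditional means $\operatorname{tr}A_t\bar R_{t-1}$ and $1$, and conditional variances $O(1/n)$. So the conditional mean of $|D_t|$ is $O(n^{-1/2})$.

By convexity, the conditional mean of $\exp(|D_t|\log n/4)$ is bounded. Over at most $n$ steps, this gives
$$\mathbb P\Big(\sum_t|D_t|>n/\sqrt{\log n}\Big)\le C^ne^{-n\sqrt{\log n}/4}.$$
Hence $\sum_t\operatorname{tr}A_t(\bar R_t-\bar R_{t-1})=o(1)$, simultaneously over any $e^{O(n)}$ choices. We use this three times.

- Start from $R_{S\cap S',i}$, add the columns in $S'\setminus S$, and take $A_t=R_{S,i}$. This proves the first claim.
- Start from $I$, and let $A_t$ be any fixed diagonal sign matrix. Then the diagonal of $\bar R_{S,i}$ is within $o(1)$ of that of $I/n$ in $\ell^1$. Its entries are $O(1/n)$, so the second claim follows.
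- Condition on $X_{S^c}$, start from $I$, and add the columns of $X_S$ followed by $e_1,e_2,\dots$. Telescope $\sum_i\mu_{S,i}^\top(\bar R_{S,i-1}-I/n)\mu_{S,i}$. The resulting matrices $A_t$ are partial sums of $\mu_{S,i}\mu_{S,i}^\top$, with norm $O(\sqrt n)$. The sum is therefore $o(\sqrt n)$.

Finally, by the Hanson–Wright inequality (Rudelson and Vershynin, 2013), $n^{-1}\|X_{S^c}\Theta_{S^c}\|_F^2$ is within $n^{1/4}$ of $\|\Theta_{S^c}\|_F^2$, except with probability $2e^{-n^{3/2}/C}$. This proves the third claim. ∎

The next lemma reduces derivatives to evaluations. We apply $\ell$ to matrix-valued functions of the model in the same way as to $F$.

**Lemma 5.2.** *Let $\ell$ be the derivative indexed by $(S,B)$, and fix a small $\tau>0$. Form $J$ by keeping each element of $B$ independently with probability $\tau$, and replace $J$ by $\emptyset$ if $|J|>2\tau k$. On $\Omega$, for large $n$ and all $i$,*
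$$\|\ell(\bar R_{\cdot,i})\|\le C/n,\qquad \big\|\ell(\bar R_{\cdot,i})-\tau^{-1}\mathbb E_J(\bar R_{S\triangle J,i}-\bar R_{S,i})\big\|\le C\tau/n.$$

*Proof.* Drop the index $i$, and let $N$ be the rank of $R_S$. We have $R_{S\triangle j}-R_S=\pm a_ja_j^\top$ for unit vectors $a_j$, with the plus sign when $B\subset S$. Also, $R_{S\triangle J}-R_S=\pm P_J$, where $P_J$ projects onto the span of $\{a_j:j\in J\}$.

If $B\subset S^c$, then $a_j$ is the normalized $j$th column of $R_SX$. If $B\subset S$, it is a normalized column of $V(V^\top V)^{-1}$, where $V=(X_S,y_1,\dots,y_i)$. In both cases, on $\Omega$, the matrix $A=(a_j)_{j\in B}$ satisfies $\|A\|\le C$, and $A_J^\top A_J\succeq I/C$ for $|J|\le2\tau k$.

Put $\Delta=A^\top A-I$, which has zero diagonal, and let $D$ be the diagonal indicator matrix of $J$. The identity $(1+t)^{-1}=1-t+t^2/(1+t)$ gives
$$0\preceq P_J-ADA^\top+AD\Delta DA^\top\preceq C\,AD\Delta D\Delta DA^\top.$$
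Up to exponentially small errors,
$$\mathbb ED=\tau I,\qquad \mathbb ED\Delta D=\tau^2\Delta,\qquad \mathbb ED\Delta D\Delta D=\tau^3\Delta^2+(\tau^2-\tau^3)\operatorname{diag}(\Delta^2).$$
Thus $\mathbb EP_J=\tau AA^\top+O(\tau^2)$ in norm. Now use
$$\bar R_{S\triangle J}-\bar R_S=\pm\frac{P_J-|J|\bar R_S}{N\pm|J|},\qquad \ell(\bar R)=\pm\frac{AA^\top-|B|\bar R_S}{N\pm1},$$
together with $P_J\succeq0$ and $|J|/N=O(\tau)$. ∎

Decompose $H-\mathbb EH$ into independent centred Gaussian fields $H_1,\dots,H_p$, with covariances $\zeta_i(x\cdot y/k)$, where
$$\zeta_i(q)=2k\int_{(i-1)c/p}^{ic/p}\Big(\frac1{1-t-\alpha q}-\frac1{1-t}\Big)dt.$$
This is possible because the $\zeta_i$ have nonnegative Taylor coefficients and sum to $k\xi$. Their derivatives of any fixed order are uniformly bounded on the relevant range. For an elementary functional $\ell$, put
$$A_{\ell,i}=\sqrt k\,\ell\big(S\mapsto\bar R_{\emptyset,i-1}-\bar R_{S,i-1}\big),\qquad U_{\ell,i}=e_i^\top A_{\ell,i}e_i.$$
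The matrix $A_{\ell,i}$ is $\mathcal F_{i-1}$-measurable and has trace zero.

**Lemma 5.3.** *There is a deterministic sequence $\epsilon_n\to0$ such that e.h.p., for all $i$ and all elementary $\ell,\ell'$,*
$$\|A_{\ell,i}\|\le Cn^{-1/2},\qquad \big|\mathbb E(U_{\ell,i}U_{\ell',i}\mid\mathcal F_{i-1})-\mathbb E\,\ell(H_i)\ell'(H_i)\big|\le\epsilon_n, \tag{5.1}$$
$$\Big|\ell(F)-\ell(\mathbb EH)-\sum_iU_{\ell,i}\Big|\le\epsilon_nn. \tag{5.2}$$

*Proof.* The norm bound is immediate for evaluations, and follows from Lemma 5.2 for derivatives. The covariance of $e^\top Ae$ and $e^\top A'e$ is
$$2\operatorname{tr}AA'+(\mathbb Ee_{11}^4-3)\operatorname{tr}(A\circ A').$$
For evaluations at $S$ and $S'$, Lemma 5.1 shows that this equals
$$2k\Big(\frac1{n-|S\cap S'|-i}-\frac1{n-i}\Big)+o(1)=\zeta_i(|S\cap S'|/k)+o(1).$$

Replace each derivative by the finite difference in Lemma 5.2, using independent sets $J$. This changes the covariance by $O(\tau)$. The normalized overlaps of the random models concentrate at their means, and $\mathbb E1_{S\triangle J}=1_S+\tau(1_{S\triangle B}-1_S)$ up to a negligible error. By Taylor's formula for $\zeta_i$, the result is $\mathbb E\ell(H_i)\ell'(H_i)+O(\tau)+o(1)$. Letting $\tau\to0$ slowly proves (5.1).

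Next put $r_{S,i}=y_i^\top\bar R_{S,i-1}y_i$, which lies in $[1/C,C]$ on $\Omega$. Gram–Schmidt orthogonalization gives
$$F(S)=\sqrt k\sum_i(\log r_{\emptyset,i}-\log r_{S,i}).$$
For predictable $B_i$ with $\|B_i\|\le C/n$, let $\chi_i=y_i^\top B_iy_i-\operatorname{tr}B_i$. The Hanson–Wright inequality and $\|\mu_i\|^2\le C\sqrt n$ give
$$\mathbb E\big(e^{n\min(\chi_i^2,1)/C}\mid\mathcal F_{i-1}\big)\le2.$$
On $\Omega$, we also have $|\chi_i|\le C$. A union bound therefore shows that e.h.p. $\sum_i\chi_i^2\le C$, simultaneously for $e^{O(n)}$ sequences $(B_i)$.

Put $d_{ij}=r_{S\triangle j,i}-r_{S,i}$. For all relevant $S$ and all $u\in\{0,\pm1\}^k$, we obtain
$$\sum_i(r_{S,i}-1)^2\le C,\qquad \sum_i\Big(\sum_ju_jd_{ij}\Big)^2\le C.$$
Averaging over random signs gives $\sum_{i,j}d_{ij}^2\le C$ as well. Now use $\log r=r-1+O((r-1)^2)$ and
$$\log r_{S\triangle j,i}-\log r_{S,i}=d_{ij}+d_{ij}(r_{S,i}^{-1}-1)+O(d_{ij}^2).$$
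By the Cauchy–Schwarz inequality,
$$\ell(F)=\sum_iy_i^\top A_{\ell,i}y_i+O(\sqrt n)$$
for every elementary $\ell$.

The cross term $\sum_i\mu_i^\top A_{\ell,i}e_i$ is a sub-Gaussian martingale with variance parameter $O(\sqrt n)$. It is e.h.p. at most $n^{4/5}$ in absolute value, for all $\ell$. For evaluations, Lemma 5.1 gives $\sum_i\mu_i^\top A_{\ell,i}\mu_i=\ell(\mathbb EH)+o(n)$. Lemma 5.2 extends this to derivatives with an extra error $O(\tau n)$, since $\sum_i\|\mu_i\|^2=O(n^{3/2})$. This proves (5.2). ∎

### 5.2. Completion of the proof

Let $\mathcal E_n$ be the event in Lemma 5.3. Extend $U_{\ell,i}$ linearly, and write $U_{a,i}=U_{\ell_a,i}$ and $V_{a,i}=\ell_a(H_i)$. By (5.2), we may replace $\ell_a(F)$ by $\sum_iU_{a,i}$, absorbing $\ell_a(\mathbb EH)$ into $f_a$. Replace each maximum by $\beta^{-1}\log\sum_ae^{\beta(\cdot)}$. This costs a factor of at most $e^{|s|Kn/\beta}$ on each side, and $\beta$ may be arbitrarily large.

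Fix $\beta$. We claim that, whenever (5.1) holds at step $i$,
$$\mathbb E\Big[\Big(\sum_a\nu_ae^{\beta U_{a,i}}\Big)^{s/\beta}\,\Big|\,\mathcal F_{i-1}\Big]=(1+o(1))\,\mathbb E\Big(\sum_a\nu_ae^{\beta V_{a,i}}\Big)^{s/\beta}, \tag{5.3}$$
uniformly over probability vectors $\nu$.

By the Hanson–Wright inequality, $U_{a,i}$ has bounded conditional exponential moments of each fixed order. The same is true of $V_{a,i}$. Let $\mathsf M$ be either average in (5.3). Let $\mathsf M_r$ be its empirical version, based on $r$ indices sampled independently from $\nu$.

Jensen's inequality bounds all fixed positive and negative moments of $\mathsf M$ and $\mathsf M_r$. Also, $\mathbb E(\mathsf M-\mathsf M_r)^2\le C/r$. Consequently,
$$|\mathbb E\mathsf M^{s/\beta}-\mathbb E\mathsf M_r^{s/\beta}|\le Cr^{-1/2},$$
and $\mathbb E\mathsf M^{s/\beta}$ is bounded away from zero. It remains to compare the laws of $r$ fixed coordinates.

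Pass to a subsequence on which their covariance matrices converge. By (5.1), the limits for $U$ and $V$ agree. A linear combination of the $U$-coordinates is a form $e^\top Ae$ with $\operatorname{tr}A=0$ and $\|A\|=O(n^{-1/2})$. Write $e(l)$ for the coordinates of $e$, and $A^-$ for the strictly lower triangular part of $A$. The form is the sum of the martingale differences
$$A_{ll}\{e(l)^2-1\}+2e(l)(A^-e)(l).$$
Their fourth moments sum to $O(1/n)$. The sum of their conditional variances has variance $O(\|A^-\|^2)$. This is $O(n^{-1}\log^2n)$, by the triangular truncation bound $\|A^-\|\le C\|A\|\log n$. The martingale central limit theorem and uniform integrability now prove (5.3).

Finally, replace $U_{\cdot,i}$ by $V_{\cdot,i}$ for $i=p,p-1,\dots,1$. At step $i$, keep the indicator that (5.1) holds at steps $1,\dots,i$, which is $\mathcal F_{i-1}$-measurable. Condition on $\mathcal F_{i-1}$ and the later Gaussian fields, and apply (5.3) with
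$$\nu_a\propto\exp\beta\Big(f_a+\sum_{l<i}U_{a,l}+\sum_{l>i}V_{a,l}\Big).$$
The total cost is $(1+o(1))^p=e^{o(n)}$. ∎

## 6. Conclusion and discussion

The KOO statistics form a discrete gradient of the log-likelihood. When effects are at their noise level, one evaluation of this gradient, a bounded number of adaptive evaluations, and exhaustive search lead to three limits that can differ by arbitrarily large factors. We have identified the last two for any effect distribution, and the first in the null case.

The results have the following limits.

- Theorem 3.1(2) concerns a bounded number of rounds with a fixed positive perturbation. It is not a lower bound against all polynomial-time algorithms.
- We have not proved $\mathsf{ALG}=\mathsf{OPT}$ for any particular parameter values. By Sellke (2024, Lemmas 1.4 and 1.5), equality holds if the Parisi minimizer is strictly increasing wherever it is positive.
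- Our assumptions on the design and the tails are stronger than those of Bai, Fujikoshi and Hu (2018). Correlated predictors and Mallows's $C_p$ are not treated.
- The best fit need not give the best power. Under (A2) and (A3), ranking the statistics $Z_j(\emptyset)$ gives separation $x/\sqrt{\xi'(0)}$, which exceeds the bound in Theorem 3.4(3).
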